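# The Limit of Recycling: Optimal Privacy and Accuracy with Few Data Accesses in Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A distributed learning algorithm loses privacy only when it reads the raw data. Updates that recycle released results are free. We study the best accuracy attainable when almost all updates are recycled. There are $N$ nodes with $B$ records each, the model is linear in dimension $d$ with a convex Lipschitz loss, and the transcript is $\varepsilon$-differentially private. Suppose $d\le\sqrt{\varepsilon B}$ or $d\le N$. If the data are read once, the minimax excess empirical risk is $\min\{\sqrt{d/(\varepsilon B)},(\varepsilon B)^{-1/4}\}$ up to logarithmic factors. If they are read $r$ times, with $r\to\infty$ and $r=o(\log B/\log\log B)$, it is $\min\{d^{3/2}/(\varepsilon B),(\varepsilon B)^{-1/4}\}$ up to a factor $B^{o(1)}$, for polynomially related parameters. Neither rate improves with the number of nodes, although the risk of unrestricted algorithms decays polynomially in $N$. In high dimension, a single access is already optimal over this whole range of $r$. The lower bounds allow arbitrary messages and arbitrary computation.

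## I. Introduction

In distributed learning, several parties fit one model to the union of their datasets by exchanging results of local computations. These results can reveal individual records, so one asks that the entire exchange be differentially private [1].

In private versions of the alternating direction method of multipliers (ADMM) [2], [3], every iteration reads the data and spends part of the privacy budget. Zhang, Khalili and Liu [4] observed that an update computed from released results costs no privacy. Their Recycled ADMM (R-ADMM) reads the data in half of its iterations, and is more accurate in their experiments. At the extreme, each node could release one private version of its objective and never read its data again [5]. How accurate can an algorithm be if it recycles nearly everything?

Existing results describe the neighboring cases. A trusted curator attains risk $O(d/(\varepsilon NB))$ [6]. Without a curator, the optimal population risk under approximate privacy decays as $N^{-1/2}$, and the algorithms attaining it use polynomially many rounds [7], [8]. A lower bound on their number of rounds is left open in [8]. For one record per node, Smith, Thakurta and Upadhyay [9] asked whether interaction is necessary. Dagan and Feldman [10], the work closest to ours, showed that non-interactive learning of linear models needs exponentially many nodes. Their theorem concerns one access. Padding their instance to $B$ records yields a bound of order at most $1/(\varepsilon B)$, which leaves the role of the local sample size undetermined.

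In this study we prove matching upper and lower bounds. They show that an algorithm with few accesses has an error floor set by the size of a *single* dataset. The floor can be as high as $(\varepsilon B)^{-1/4}$, and polynomially many additional nodes do not lower it.

Section II gives the model and the main ideas. Section III presents the algorithms and Section IV the lower bounds. Section V combines them and states what remains open, and Section VI concludes. Proofs are in the appendices.

## II. Preliminaries

### A. Problem Formulation

Consider a connected network of $N$ nodes. Node $i$ holds $B$ samples $(x_i^s,y_i^s)$, where $y_i^s\in\{-1,1\}$ and $x_i^s$ lies in the Euclidean unit ball $\mathbb B_d$. We call $\xi_i^s=y_i^sx_i^s$ a record. The goal is to solve

$$\min_{f\in\mathbb B_d}\ O(f)=\frac1{NB}\sum_{i=1}^N\sum_{s=1}^B\mathscr L(f\cdot\xi_i^s)+\rho R(f).\tag{1}$$

This is the regularized empirical risk minimization problem of [4], normalized and with a bound on the norm of the classifier.

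***Assumption 1:*** The loss $\mathscr L:\mathbb R\to\mathbb R$ is convex and 1-Lipschitz.

***Assumption 2:*** The regularizer $R$ is convex and continuous, and $\rho\ge0$.

Throughout, $0<\varepsilon\le1$, $B\ge4$, and

$$n=\varepsilon B\ge1,\qquad U=NBd,\qquad \ell=\log_2U.$$

The letters $c,C$ denote positive absolute constants, which $\lesssim$, $\gtrsim$ and $\asymp$ suppress. For a measure $\mu$ we write $\mu(q)=\int q\,d\mu$.

### B. Recycled Algorithms and Differential Privacy

**Definition II.1.** An *$r$-access algorithm* starts with public random coins $\Pi_0$. In access $t=1,\dots,r$, all nodes simultaneously release a message. Each message is a function of the node's data, its private coins and $\Pi_{t-1}$. Appending these messages to $\Pi_{t-1}$ gives $\Pi_t$. The output $\hat f\in\mathbb B_d$ is a function of $\Pi_r$.

The algorithm is *$\varepsilon$-differentially private* if replacing one record changes the probability of every event about $\Pi_r$ by a factor of at most $e^\varepsilon$.

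Any number of recycled updates may take place between accesses. They can forward every release to every node, so the topology plays no role. R-ADMM with $2r$ iterations, with its output projected to $\mathbb B_d$, is an $r$-access algorithm. We do not require that privacy be proved by composition.

We study the minimax excess risk

$$\mathcal E_r=\sup_{\mathscr L,R,\rho}\ \inf_{\text{algorithms}}\ \sup_{\text{datasets}}\ \Big(\mathbb E\,O(\hat f)-\min_{\mathbb B_d}O\Big),$$

where the infimum is over $\varepsilon$-differentially private $r$-access algorithms.

### C. Main idea

For the upper bounds, each node releases a synthetic measure from which its whole objective can be evaluated. This measure is about as accurate as a random sample of size $n/d$. Later accesses need only estimate the nonlinear part of the objective near the current solution. That part is nonnegative and small, so it can be estimated more accurately.

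For the lower bounds, we repeat a Gaussian vector in about $d/\varepsilon$ records. Privacy then reveals the vector only coarsely. We plant a periodic pattern along a secret direction, and show that coarse information does not expose the pattern unless the direction is already known. Each pattern encodes the next secret direction, so an access advances only one step.

## III. Learning with Few Accesses

### A. Making the objective recyclable

Let $\mathcal X$ be a finite set, and let $\mu$ be the empirical distribution of $B$ records in $\mathcal X$. A *test* is a function $q:\mathcal X\to[-\frac12,\frac12]$. Fix a public distribution $\pi$ on tests and a budget $0<\varepsilon'\le1$.

Each finite sequence $\omega$ of tests defines a measure $\mu_\omega$, not necessarily of mass one. The empty sequence gives the uniform distribution. Appending $q$ multiplies the weight of each $\xi$ by $1+q(\xi)$ and clips the result to $[1/(B|\mathcal X|),1]$. Set

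$$S(\omega)=\sum_{\xi\in\mathcal X}\big(\mu(\xi)\ln\mu_\omega(\xi)-\mu_\omega(\xi)\big),\qquad \kappa=\frac{\varepsilon'B}{2\ln(B|\mathcal X|)}.$$

Under a reference law $P_0$, the sequence has length $j\ge0$ with probability $2^{-j-1}$, and its entries are independent draws from $\pi$. The node samples $\omega$ with density proportional to $e^{\kappa S(\omega)}$ relative to $P_0$, and releases $\hat\mu=\mu_\omega$.

**Lemma III.1.** *This release is $\varepsilon'$-differentially private, and*

$$\mathbb E_{\hat\mu}\,\mathbb E_{q\sim\pi}\exp\big(\kappa[\mu(q)-\hat\mu(q)-\mu(q^2)]\big)\le6.$$

*Proof.* See Appendix A. ∎

The construction combines the exponential mechanism [11] with multiplicative weights [12]. For additive error on a finite query family, the square-root rate under pure privacy is due to Fitzsimons [13]; see also [14]. Relative-error synthetic data were developed by Ghazi et al. [15]. We need a variance-sensitive bound under pure privacy, and so prove the lemma directly.

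### B. The algorithm

We round records to a $U^{-1}$-net $\mathcal X\subset\mathbb B_d$ with $|\mathcal X|\le(3U)^d$. We also replace $\mathscr L(z)$ by its average over $[z,z+1/U]$, which makes $\mathscr L'$ Lipschitz with constant $2U$. Together these steps change $O$ by at most $2/U$. For a center $h$, define

$$b_{f,h}(\xi)=\mathscr L(f\cdot\xi)-\mathscr L(h\cdot\xi)-\mathscr L'(h\cdot\xi)\,(f-h)\cdot\xi\ \ge0.$$

The distribution $\pi_h$ on tests is specified in Appendix B. For a large constant $C_0$, put

$$\nu=d^{3/2}/n,\qquad \alpha_t=C_0^2\,\ell^8\,\nu\,(n/d^2)^{2^{-t}}.$$

> **Algorithm 1: Recycled surrogate minimization**
>
> **Initialize:** $f(0)=0$ and $\mathcal S_0=\{f\in\mathbb B_d:\rho R(f)\le\min_{\mathbb B_d}\rho R+2\}$.
>
> **For** $t=1,\dots,r$, with $h=f(t-1)$:
>
> 1. Each node releases a synthetic measure, using $\pi_h$ and $\varepsilon'=\varepsilon/(2r)$.
> 2. Each node releases the gradient of its average loss at $h$, plus noise with density proportional to $\exp(-n\|z\|/(4r))$.
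> 3. The releases are averaged over the nodes, giving $\hat\mu_t$ and $\hat g_t$. Define $\hat O_t(f)=\hat g_t\cdot(f-h)+\hat\mu_t(b_{f,h})+\rho R(f)$.
> 4. Let $f(t)$ minimize $\hat O_t$ on $\mathcal S_{t-1}$, and set $\mathcal S_t=\{f\in\mathcal S_{t-1}:\hat O_t(f)\le\hat O_t(f(t))+2\alpha_t\}$.
>
> **Output:** $f(r)$.

Steps 3 and 4 use only released results. Correcting a surrogate by a fresh gradient is familiar from [16]. Our analysis uses PAC-Bayesian chaining, as in [17].

When $d>\sqrt n$, each node first projects its records to dimension $\lfloor\sqrt n\rfloor$ with its own public random matrix. Random projection has been used for private risk minimization in [18]. Here, independent projections at different nodes give an approximation that is uniform over the original ball.

### C. Accuracy Analysis

**Theorem III.1.** *Under Assumptions 1 and 2, the following hold.*

*(a) If $d^2\le n$, then for all $N$ and $r\ge1$,*
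$$\mathcal E_r\lesssim\ell^8\,\frac{d^{3/2}}n\Big(\frac n{d^2}\Big)^{2^{-r}}.$$
*In particular, $\mathcal E_1\lesssim\ell^8\sqrt{d/n}$.*

*(b) If $d\le N$, then $\mathcal E_1\lesssim\ell^8n^{-1/4}$.*

*Proof.* See Appendix B. ∎

## IV. The Limit of Recycling

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^p$. The following lemma says that a Gaussian vector which is only coarsely known has a nearly unbiased phase along almost every direction.

**Lemma IV.1.** *Let $0<\theta\le\sqrt p$, and let $g\le e^{p/8}$ be a probability density relative to $\gamma$. Put $\hat g(v)=\int e^{i\theta a\cdot v/\sqrt p}g(a)\,d\gamma(a)$. Then*

$$\gamma\{v:|\hat g(v)|>e^{-\theta^2/30}\}\le e^{-p/8}.$$

*Proof.* See Appendix C. ∎

The exceptional set is exponentially small in $p$. This matters because a node's own data may reveal order $p$ bits about the secret direction.

Both lower bounds use the hinge loss $\mathscr L(z)=(\frac14-z)_+$ and $\rho=0$.

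**Theorem IV.1 [One access].** *If $N\ge2$ and $\min\{d,n\}\ge\ell^C$, then*

$$\mathcal E_1\ge c\,\ell^{-2}\min\{\sqrt{d/n},\ n^{-1/4}\}.$$

*Proof.* See Appendix E. ∎

**Theorem IV.2 [Several accesses].** *If $\min\{N,d,n\}\ge\ell^{Cr}$, then*

$$\mathcal E_r\ge\ell^{-Cr}\min\{d^{3/2}/n,\ n^{-1/4}\}.$$

*Proof.* See Appendix F. ∎

Hiding a pattern along one Gaussian direction goes back to [19], and periodic patterns appear in [20]. Chains of secrets are used for local privacy in [21], and chains of convex functions for distributed optimization in [22]. The additional difficulty here is that a node holds many records and may process them jointly in every access.

Both bounds are much larger than $U^{-2}$. They therefore also hold, up to a factor of two, for the smooth and strictly convex loss $s^{-1}\ln(1+e^{s(1/4-z)})$ with $s\ge U^2$, together with $R(f)=\|f\|^2/2$ and $0<\rho\le U^{-2}$. This loss and regularizer satisfy the assumptions of [4], with a large smoothness constant.

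## V. Discussion

Combining the three theorems gives the result announced in the abstract.

**Corollary V.1.** *Let $B\to\infty$, with $N$, $d$ and $\varepsilon B$ each between two fixed positive powers of $B$. Suppose $d^2\le\varepsilon B$ or $d\le N$. Then, up to polylogarithmic factors,*

$$\mathcal E_1=\min\{\sqrt{d/(\varepsilon B)},\ (\varepsilon B)^{-1/4}\}.$$

*If $r\to\infty$ and $r=o(\log B/\log\log B)$, then*

$$\mathcal E_r=B^{\pm o(1)}\min\{d^{3/2}/(\varepsilon B),\ (\varepsilon B)^{-1/4}\}.$$

*If $\sqrt{\varepsilon B}\le d\le N$, then $\mathcal E_r=(\varepsilon B)^{-1/4\pm o(1)}$ for every $1\le r=o(\log B/\log\log B)$.*

The floor is caused by the limit on accesses. To see this, take $\rho=0$ and run projected subgradient descent with the noisy gradients of Step 2. The usual analysis gives risk $O\big((1+dr/(n\sqrt N))/\sqrt r\big)$. For $r\approx n\sqrt N/d\ge1$, this is $O(\sqrt{d/n}\,N^{-1/4})$, which tends to zero with $N$.

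The results have three limitations.

- The algorithms are not computationally efficient, and we treat only pure privacy.
- We do not determine the rate when $d>\max\{N,\sqrt n\}$, or the exact exponent for fixed $r\ge2$ when $d\ll\sqrt n$.
- Theorem IV.2 says nothing once $r$ exceeds a constant multiple of $\ell/\log\ell$.

## VI. Conclusion

We determined the accuracy of private distributed linear learning when the data are read once, and when they are read a slowly growing number of times. In low dimension, a few more accesses improve the rate from $\sqrt{d/(\varepsilon B)}$ to $d^{3/2}/(\varepsilon B)$. In high dimension, with $N\ge d$, they give no polynomial improvement. In both cases, an algorithm that recycles this much gives up the benefit of a larger network.

## Appendix A: Proof of Lemma III.1

The score $S$ is bounded. Replacing a record changes $\kappa S$ by at most $\varepsilon'/2$. Hence the normalized density changes by a factor of at most $e^{\varepsilon'}$.

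For accuracy, consider the function $y\mapsto\mu(\xi)\ln y-y$. It decreases for $y\ge1$, so clipping from above cannot lower the score. Clipping from below lowers the score by at most $1/B$ in total. Since $\ln(1+q)\ge q-q^2$ for $|q|\le\frac12$,

$$S(\omega q)-S(\omega)\ge\mu(q)-\mu_\omega(q)-\mu(q^2)-1/B.$$

If $\omega\sim P_0$ and $q\sim\pi$, then $\omega q$ has law $P_0$ conditioned on being nonempty, an event of probability $\frac12$. For the sampled sequence $\omega$, it follows that

$$\mathbb E_\omega\mathbb E_q\,e^{\kappa(S(\omega q)-S(\omega))}=\frac{\mathbb E_{P_0}\mathbb E_q\,e^{\kappa S(\omega q)}}{\mathbb E_{P_0}e^{\kappa S(\omega)}}\le2.$$

Finally, $\kappa\le B$ and $2e<6$. ∎

## Appendix B: Proof of Theorem III.1

### 1) Setup

We may assume $r\le\ell$, since $n^{2^{-\lfloor\ell\rfloor}}\le2$ and further accesses can be skipped. A record enters $2r$ releases with budget $\varepsilon/(2r)$ each, the gradient having sensitivity $2/B$. Algorithm 1 is therefore $\varepsilon$-differentially private. Also,

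$$1/U\le1/\kappa\lesssim d\ell^2/n.$$

For $f,h\in\mathbb B_d$ we have $0\le b_{f,h}\le4$. This function is 2-Lipschitz in $f\cdot\xi$ on all of $\mathbb R$, and $4U$-Lipschitz in $h$ when $f,h\in\mathbb B_d$.

Set $J=\lceil\ell\rceil+2$, $\tau_j=4\cdot2^{-j}$ and $\sigma_j=\tau_j/(8\sqrt\ell)$. Given points $f_j\in\mathbb R^d$, let $a_0=0$ and $a_j=(b_{f_j,h}-\tau_j/2)_+$ for $j\ge1$. Let $\Lambda_j$ be $a_j-a_{j-1}$ clipped to $[-\tau_{j-1},\tau_{j-1}]$.

The distribution $\pi_h$ gives equal weight to three kinds of tests, with all discrete parameters uniform:

1. the constant $-\frac12$;
2. $\frac12\min\{b_{f,f'}/\tau_j,1\}^2$, where $0\le j<J$ and $f,f'$ lie in a $U^{-4}$-net of $\mathbb B_d$ of size at most $(3U^4)^d$;
3. $\pm2^{-i}\Lambda_j/\tau_{j-1}$, where $1\le i,j\le J$ and the $f_k\sim\mathcal N(0,(\sigma_k^2+1/d)I)$ are independent.

Apply Lemma III.1 conditionally on the past, followed by Markov's inequality and a union bound over nodes and accesses. Then use $\mathbb E_Q\phi\le\mathrm{KL}(Q\|\pi)+\ln\mathbb E_\pi e^\phi$. With probability at least $1-1/U$, for every distribution $Q$ on tests,

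$$\mathbb E_{q\sim Q}[\mu(q)-\hat\mu_t(q)-\mu(q^2)]\le\frac{\mathrm{KL}(Q\|\pi_h)+C\ell}{\kappa}.\tag{2}$$

This holds at each node. It is linear in the measures, so it also holds for their averages over the nodes, which we now denote by $\mu$ and $\hat\mu_t$.

The norm of each gradient noise is Gamma distributed with shape $d$ and scale $4r/n$. With probability at least $1-1/U$, all these norms are $O(r(d+\ell)/n)=O(\ell^2\nu)$. We work on these two events.

The first kind of test gives $\hat\mu_t(1)\lesssim1+\ell/\kappa$. Thus a pointwise error $O(1/U)$ has integral $O(\ell/\kappa)$ under either measure.

Tests of the second kind satisfy $q^2\le q/2$, so (2) gives $\mu(q)\le2\hat\mu_t(q)+Cd\ell/\kappa$. Rounding $f,f'$ to the net changes $q$ by $O(1/U)$. Hence, for all $f,f'\in\mathbb B_d$ and $\tau\in\{\tau_0,\dots,\tau_{J-1}\}$,

$$\mu\big(\min\{b_{f,f'},\tau\}^2\big)\le2\tau\,\hat\mu_t(b_{f,f'})+C\tau^2d\ell/\kappa.\tag{3}$$

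### 2) Chaining

Fix $f\in\mathbb B_d$ and write $b=b_{f,h}$. Draw $f_j\sim\mathcal N(f,\sigma_j^2I)$ independently. For each $\xi$ and $j$, the Gaussian tail bound gives

$$(b-\tau_j)_+\le a_j\le b$$

except with probability $U^{-2}$. When these inequalities hold for all $j$, no clipping occurs and $\sum_j\Lambda_j=a_J$. Therefore, pointwise in $\xi$,

$$\Big|\sum_{j=1}^J\mathbb E\Lambda_j-b\Big|\lesssim\frac1U,\qquad \mathbb E\Lambda_j^2\le\min\{b,\tau_{j-1}\}^2+\frac{2\tau_{j-1}^2}{U^2}.\tag{4}$$

Since $\ln(1+x)\le\min\{x,\sqrt x\}$,

$$\mathrm{KL}\big(\mathcal N(f,\sigma^2I)\,\|\,\mathcal N(0,(\sigma^2+1/d)I)\big)\le\frac d2\ln\Big(1+\frac1{d\sigma^2}\Big)\le\frac12\min\Big\{\frac1{\sigma^2},\frac{\sqrt d}\sigma\Big\}.$$

Write $\tau=\tau_{j-1}$, $V_j=\mu(\mathbb E\Lambda_j^2)\le\tau^2$, and $c_j=C\ell\min\{\tau^{-2},\sqrt d/\tau\}\ge1$. For tests of the third kind, (2) yields

$$|(\mu-\hat\mu_t)(\mathbb E\Lambda_j)|\le\frac{\eta V_j}\tau+\frac{\tau c_j}{\eta\kappa},\qquad\eta\in\{2^{-1},\dots,2^{-J}\}.$$

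The best real $\eta$ is at least $\kappa^{-1/2}\ge2^{-J}$. Choose the nearest available value and sum over $j$. Using $\tau c_j/\kappa\lesssim\ell^3\nu$ and (4),

$$|(\mu-\hat\mu_t)(b_{f,h})|\lesssim\sum_{j=1}^J\sqrt{V_jc_j/\kappa}+\ell^4\nu.\tag{5}$$

### 3) Part (a)

Let $f^*$ minimize $O$. The average loss varies by at most 2 on the ball. So $f^*\in\mathcal S_0$, and every point of $\mathcal S_0$ has excess risk at most 4. We claim that

$$\big|\hat O_t(f)+\mu(\mathscr L(h\cdot\xi))-O(f)\big|\le\alpha_t\quad\text{for all }f\in\mathcal S_{t-1}.\tag{6}$$

The left side is at most the left side of (5) plus twice the norm of the averaged gradient noise.

For $t=1$, use $V_jc_j\lesssim\ell$ and $\nu\le\sqrt{d/n}$. The error is then $O(\ell^4\sqrt{d/n})\le\alpha_1$ on the whole ball.

Now consider access $t+1$ and a point $f\in\mathcal S_t$. The set $\mathcal S_{t-1}$ is convex, so first-order optimality of $f(t)$ gives

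$$\hat\mu_t(b_{f,f(t)})\le\hat O_t(f)-\hat O_t(f(t))\le2\alpha_t.$$

By (3) and (4), the quantities $V_j$ of access $t+1$ satisfy $V_j\lesssim\tau\alpha_t+\tau^2d\ell/\kappa$. Hence

$$\sqrt{V_jc_j/\kappa}\lesssim\sqrt{\alpha_t\ell\sqrt d/\kappa}+\ell\sqrt d/\kappa.$$

Since $\alpha_t\ge\nu$, the error is at most $C_0\ell^4\sqrt{\alpha_t\nu}=\alpha_{t+1}$. This proves (6).

By (6) and induction, $f^*\in\mathcal S_t$ and $O(f(t))\le O(f^*)+2\alpha_t$ for every $t$. Rounding, smoothing and the failure events add $O(1/U)$ to the expected risk.

### 4) Part (b)

By (a), we may assume $d>k:=\lfloor\sqrt n\rfloor$. Let $\Phi_i$ be independent public $k\times d$ matrices with independent uniform entries $\pm k^{-1/2}$. Let $\psi_i(x)$ be the projection of $\Phi_ix$ onto $\mathbb B_k$.

Node $i$, with empirical distribution $\mu_i$, performs one access in dimension $k$ on the records $\psi_i(\xi)$. We keep the same $U$ and $\ell$. Apply the case $t=1$ above to each node separately. With probability $1-O(1/U)$, this gives public functions $\hat F_i$ with

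$$\sup_{y\in\mathbb B_k}\big|\hat F_i(y)-\mu_i(\mathscr L(y\cdot\psi_i(\xi)))\big|\lesssim\ell^4\sqrt{k/n}.$$

The output is a minimizer of $N^{-1}\sum_i\hat F_i(\psi_i(f))+\rho R(f)$ on $\mathcal S_0$. It remains to bound

$$X_i(f)=\mu_i\big(|f\cdot\xi-\psi_i(f)\cdot\psi_i(\xi)|\big).$$

For $0<s\le1$, the matrix $\Phi_i$ preserves a given squared norm within a factor $1\pm s$, except with probability $2e^{-ks^2/12}$ [23]. If it does so for $f$, $\xi$ and $f+\xi$, then the integrand is at most $4s$. The integrand is always at most 2. Integrating the tail and applying Jensen's inequality gives $\mathbb Ee^{ckX_i(f)^2}\le2$.

The $X_i(f)$ are independent over $i$ and $(1+\sqrt d)$-Lipschitz in $f$. Markov's inequality and a union bound over a $U^{-2}$-net give, with probability at least $1-1/U$,

$$\sup_{f\in\mathbb B_d}\frac1N\sum_iX_i(f)^2\lesssim\frac{N+d\ell}{Nk}\lesssim\frac\ell k.$$

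The expected excess risk is $O(\ell^4\sqrt{k/n}+\sqrt{\ell/k})=O(\ell^4n^{-1/4})$. ∎

## Appendix C: Proof of Lemma IV.1

Let $\mathcal FF(y)=\int F(a)e^{2\pi ia\cdot y}da$. For $q\ge2$ and $q'=q/(q-1)$, Beckner's sharp Hausdorff–Young inequality [24] states that

$$\|\mathcal FF\|_q\le\big(q'^{1/q'}/q^{1/q}\big)^{p/2}\|F\|_{q'}.$$

We have $q'^{\,q-1}\le e$, and $\|F\|_{q'}^q\le\|F\|_\infty$ for a probability density $F$. Hence

$$\int|\mathcal FF|^q\le(e/q)^{p/2}\|F\|_\infty.$$

Take $F$ to be the Lebesgue density of $g\,d\gamma$, so that $\|F\|_\infty\le e^{p/8}(2\pi)^{-p/2}$. Substitute $y=\theta v/(2\pi\sqrt p)$, and bound the density of $\gamma$ by $(2\pi)^{-p/2}$. This gives

$$\int|\hat g|^q\,d\gamma\le\Big(\frac{ep}{q\theta^2}\Big)^{p/2}e^{p/8}.$$

For $q=e^2p/\theta^2\ge2$, the right side equals $e^{-3p/8}$. Also $(e^{-\theta^2/30})^q=e^{-e^2p/30}\ge e^{-p/4}$. Markov's inequality completes the proof. ∎

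## Appendix D: Tools for the Lower Bounds

### 1) Encoding hinge terms

Let $\mathscr L(z)=(\frac14-z)_+$ and write $f=(f_0,w)$. A *term* is a function $(\beta+a\cdot w)_+$ with $|\beta|\le\frac18$ and $\|a\|\le\frac12$. We encode it by seven records: $(\frac12-2\beta,-a)$, and three copies each of $(\frac12,0)$ and $(-\frac14,0)$.

At $f_0=\frac12$, the loss of the first record equals the term. This loss is $\frac34$-Lipschitz in $f_0$. The other six losses sum to $\frac98+\frac34|f_0-\frac12|$ on the ball.

Give each node at most $B/7$ terms and pad with zero records. If $\Sigma$ is the sum of all terms, then for every $\|w^*\|\le\frac12$,

$$NB\,\big(O(f)-\min O\big)\ge\Sigma(w)-\Sigma(w^*).$$

Both instances have $N'=\lfloor N/2\rfloor$ *pointer nodes* and $N'$ *cluster nodes*. A leftover node holds only zeros. We will arrange that $\Sigma(w)=N'M\,H(x)$, where $x$ is a rescaling of $w$ and $M>0$ is a scale factor. Then

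$$O(f)-\min O\ge\frac M{3B}\big(H(x)-H(x^*)\big).\tag{7}$$

The instances are random. A bound on their average risk implies the same bound in the worst case.

### 2) Hiding one cluster

Put $m=\lfloor p/(8\varepsilon)\rfloor$. A *cluster* is a random pair $(a,z)$, with $a\in\mathbb R^p$, that determines $m$ identical terms at one node. Changing a cluster changes at most $m$ records.

The instance has secrets, which include a *key* $v\sim\gamma$. Given the secrets, all clusters are independent. A cluster is *null* if $a\sim\gamma$ and $a$, $z$ and the secrets are independent. It is *planted with key $v$* if its density relative to the null law is

$$1+\operatorname{Re}\big(\chi\,e^{i\theta a\cdot v/\sqrt p}\big),$$

where $|\chi|\le1$ and $\chi$ depends only on $z$ and the secrets.

We use the standard rectangle property of protocols. If two groups of variables are conditionally independent, they remain so after one reveals a function of one group and of the variables already conditioned on.

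**Lemma D.1.** *Let $P$ and $Q$ differ only in that one cluster is planted with key $v$ under $P$ and null under $Q$. Let $Y$ consist of $z$ and the other clusters of the same node. Let $W$ consist of $Y$, $\Pi_{t-1}$ and that node's $t$-th release. There are sets $\mathrm{Bad}(W)\subset\mathbb R^p$, each of $\gamma$-measure at most $e^{-p/8}$, such that the total variation distance between the laws of $(\text{secrets},\Pi_t)$ under $P$ and $Q$ is at most*

$$e^{-\theta^2/30}+Q\big(v\in\mathrm{Bad}(W)\big).$$

*Proof.* Work under $Q$. Given $Y$, the vector $a$ and the node's coins are independent of the secrets and of the other nodes' data and coins. By the rectangle property, this remains true given $W$.

The other nodes' $t$-th releases are functions of their data, their coins and $\Pi_{t-1}$. Hence the law of $a$, given the secrets, all other data and $\Pi_t$, depends only on $W$. Write it as $g_W\,d\gamma$. Group privacy and Bayes' rule give $g_W\le e^{\varepsilon m}\le e^{p/8}$.

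The distance in question is at most

$$\mathbb E_Q\Big|\mathbb E_Q\Big[\frac{dP}{dQ}-1\ \Big|\ \text{secrets},Y,\Pi_t\Big]\Big|\le\mathbb E_Q|\hat g_W(v)|.$$

Take $\mathrm{Bad}(W)=\{v':|\hat g_W(v')|>e^{-\theta^2/30}\}$ and apply Lemma IV.1. ∎

### 3) Two integrals

For $T\sim\mathcal N(0,1)$, let $c_0=\mathbb E|T|=\sqrt{2/\pi}$. Repeated integration by parts on $[0,\infty)$ gives

$$\mathbb E\big[|T|\cos\theta T\big]=-c_0\theta^{-2}+O(\theta^{-4}),\qquad\mathbb E\sin(\theta|T|)=c_0\theta^{-1}+O(\theta^{-3}).\tag{8}$$

The hypotheses of either lower bound imply $\ell\ge C$. We may therefore take $\ell$ and $\theta$ to be large.

## Appendix E: Proof of Theorem IV.1

### 1) The instance

Set

$$p=\min\{d-1,\lfloor\sqrt n\rfloor\},\quad K=\lfloor n/p\rfloor,\quad\alpha=\tfrac14\sqrt{p/K},\quad\theta^2=90\ell.$$

Then $K\ge p\ge\theta^2$ and $B/32\le Km\le B/8$.

The secrets are $v\sim\gamma$ and an independent uniform sign $\sigma$. Put $u=v/\|v\|$, and extend it to an orthonormal basis by vectors $e_1,\dots,e_{p-1}$ that depend only on $v$. Each cluster node draws $K$ clusters $(a,z)\in\mathbb R^p\times\{\pm1\}$. Their density relative to $\gamma\times\text{uniform}$ is

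$$1+\alpha\sigma z\cos(\theta a\cdot v/\sqrt p).$$

Let $x=2w$, using only $p$ coordinates of $w$, and define

$$H(x)=\frac1{N'K}\sum_{\text{clusters}}\mathbf 1_{\{z=1\}}(a\cdot x)_++\frac{c_0}4(2-u\cdot x)_++\frac\ell{\sqrt p}\sum_{l=1}^{p-1}|e_l\cdot x|.$$

We realize $H$ with $M=cB/(\ell\sqrt p)$. Each cluster's summand is split into $m$ equal terms. A pointer node splits the middle summand into $\lfloor B/14\rfloor$ equal terms, and each $(\pm e_l\cdot x)_+$ into $\lfloor B/(28p)\rfloor$ equal terms. For small $c$, all coefficients are admissible provided $\|a\|\le2\sqrt p$.

A cluster with larger norm is encoded by zero terms. This happens anywhere in the network with probability at most $2Ue^{-p/2}$.

### 2) The sign stays hidden

Make the $N'K\le U$ clusters null one at a time, applying Lemma D.1 with $t=1$.

Suppose all clusters of the node concerned were null. Then $W$ would be independent of $v$, and the bad event would have probability at most $e^{-p/8}$. Relative to that law, the density of $Q$ has second moment at most $(1+\alpha^2)^K\le e^{p/16}$. By the Cauchy–Schwarz inequality,

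$$Q(v\in\mathrm{Bad}(W))\le e^{-p/32}.$$

The total distance is at most $U(e^{-3\ell}+e^{-p/32})\le0.1$. When every cluster is null, $\sigma$ is independent of $(v,\Pi_1)$. So with probability at least $0.4$ the output satisfies

$$\big(\sigma=-1\text{ and }u\cdot x>\tfrac12\big)\quad\text{or}\quad\big(\sigma=1\text{ and }u\cdot x\le\tfrac12\big).\tag{9}$$

### 3) The sign is needed

Let $g=(N'K)^{-1}\sum\mathbf 1_{\{z=1,\ a\cdot u>0\}}\,a$. The first summand of $H$ is at least $g\cdot x$, with equality at $x=0$ and $x=u$. Put $s=g\cdot u-c_0/4$. With $\theta'=\theta\|v\|/\sqrt p$,

$$\mathbb E[s\mid v,\sigma]=\frac{\alpha\sigma}4\,\mathbb E\big[|T|\cos\theta'T\big],\qquad\operatorname{Var}(s\mid v,\sigma)\le\frac1K=\frac{16\alpha^2}p.$$

Except with probability $e^{-cp}$, we have $\theta/2\le\theta'\le2\theta$. Given the secrets and all values of $z$ and $a\cdot u$, each $e_l\cdot g$ is a centered Gaussian with variance at most $1/p$.

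Use (8), Chebyshev's inequality and $p\gg\ell^2$. With probability at least $0.9$, all of the following hold:

- $s$ has sign $-\sigma$, and $|s|\gtrsim\alpha/\ell$;
- $|e_l\cdot g|\le\ell/\sqrt p$ for all $l$;
- no cluster was truncated.

Since $\|x\|\le2$, we then have $H(x)-H(0)\ge s\,u\cdot x$, with equality at $0$ and $u$. In either case of (9), $H(x)$ exceeds $\min\{H(0),H(u)\}$ by at least $|s|/2$. This happens with probability at least $0.3$. Excess risk is nonnegative, so (7) gives

$$\mathcal E_1\gtrsim\frac MB\cdot\frac\alpha\ell\gtrsim\ell^{-2}\sqrt{p/n}.\qquad∎$$

## Appendix F: Proof of Theorem IV.2

### 1) The instance

The hypothesis implies $r\le\ell$. Set

$$p=\min\Big\{\Big\lfloor\frac{d-1}{r+1}\Big\rfloor,\lfloor\sqrt n\rfloor\Big\},\quad K=\Big\lfloor\frac p{20(r+1)}\Big\rfloor,\quad\theta^2=90(r+1)\ell.$$

Then $p\ge\frac12\ell^{Cr/2}\ge\theta^2$. The secrets are independent keys $v_1,\dots,v_{r+1}\sim\gamma$. Write $u_j=v_j/\|v_j\|$.

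Each cluster node draws $K$ clusters $(a,z)\in\mathbb R^p\times\mathbb R^p$ at each of $r+1$ levels. At level $j\le r$, their density relative to $\gamma\times\gamma$ is

$$1-\tfrac12\sin(\theta a\cdot v_j/\sqrt p)\operatorname{sign}(z\cdot v_{j+1}).\tag{10}$$

Clusters at level $r+1$ are null. At every level, $a$ and $z$ each have marginal law $\gamma$.

Let $(T,Z)$ have density $1-\frac12\sin(\theta T)\operatorname{sign}Z$ relative to the standard Gaussian on $\mathbb R^2$, and define

$$\Gamma(s,s')=\mathbb E|sT+s'Z|.$$

This function is convex, positively homogeneous and differentiable away from the origin. The density is at least $\frac12$, so $\Gamma-\frac{c_0}2\|\cdot\|$ is also convex.

By (8), $\partial_2\Gamma(1,0)=-c_0^2/(2\theta)+O(\theta^{-3})$. Moreover, for $\lambda>0$,

$$|\partial_2\Gamma(1,\lambda)-\partial_2\Gamma(1,0)|\le2\,\mathbb E\big[|Z|\mathbf 1_{\{|T|\le\lambda|Z|\}}\big]\lesssim\lambda.$$

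Take $\lambda=c/\theta$ with $c$ small. Then $\nabla\Gamma(1,\lambda)=(A,-A')$ with $A'\asymp1/\theta$, and homogeneity gives $A=\Gamma(1,\lambda)+\lambda A'\asymp1$. Put $\omega=\lambda A'/A\asymp\theta^{-2}$.

Write $x=2\sqrt{r+1}\,w=(x_1,\dots,x_{r+1})$ with $x_j\in\mathbb R^p$, ignoring unused coordinates. Let $\operatorname{avg}_j$ denote the average over all clusters of level $j$. Define

$$H(x)=2A(1-u_1\cdot x_1)_++\sum_{j=1}^r2\omega^{j-1}\operatorname{avg}_j(a\cdot x_j+\lambda z\cdot x_{j+1})_++\frac{2A\omega^r}{c_0}\operatorname{avg}_{r+1}(a\cdot x_{r+1})_+.$$

We realize $H$ with $M=cKm/\sqrt{rp}$. A pointer node splits the first summand into $Km$ equal terms. A cluster node uses $(r+1)Km\le B/7$ terms. As before, a cluster with $\max\{\|a\|,\|z\|\}>2\sqrt p$ is encoded by zero terms, which happens anywhere with probability $O(Ue^{-p/2})$.

The comparator is $x^*=(u_1,\dots,u_{r+1})$, for which $\|w^*\|=\frac12$.

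### 2) The last key stays hidden

A *pattern* specifies which clusters at levels $1,\dots,r$ are planted and which are null. There are at most $U$ such clusters. For $1\le t\le r$, let $\delta_t$ be the largest change, in total variation, of the law of $(\text{keys},\Pi_t)$ when one cluster of level at least $t$ is switched in some pattern. Put $\delta_0=0$. We show that

$$\delta_t\le U\delta_{t-1}+e^{-\theta^2/30}+e^{-p/15}.\tag{11}$$

Fix a cluster of level $j\ge t$, and let $Q$ be a pattern in which it is null. By Lemma D.1, it suffices to bound $Q(v_j\in\mathrm{Bad}(W))$.

Let $Q_0$ be obtained from $Q$ by making all clusters of this node null. Under $Q_0$, the rectangle property shows that $W$ is independent of the keys given $\Pi_{t-1}$. Define

$$\phi(v,\Pi_{t-1})=Q_0\big(v\in\mathrm{Bad}(W)\mid\Pi_{t-1}\big).$$

By Fubini's theorem, $\int\phi(v,\Pi_{t-1})\,d\gamma(v)\le e^{-p/8}$. The density $dQ/dQ_0$ lies between $2^{-Kr}$ and $(3/2)^{Kr}$. Bayes' rule therefore gives

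$$Q\big(v_j\in\mathrm{Bad}(W)\mid\text{keys},\Pi_{t-1}\big)\le\min\{1,\ 3^{Kr}\phi(v_j,\Pi_{t-1})\}.\tag{12}$$

If $t=1$, then $v_j$ is independent of $\Pi_{t-1}$. If $t\ge2$, make all clusters of level at least $t-1$ null. This changes the law of $(\text{keys},\Pi_{t-1})$ by at most $U\delta_{t-1}$. The remaining data depend on the keys only through $v_1,\dots,v_{t-1}$, so $v_j$ becomes independent of $\Pi_{t-1}$.

In both cases, the expectation of the right side of (12) is at most

$$U\delta_{t-1}+3^{Kr}e^{-p/8}\le U\delta_{t-1}+e^{-p/15},$$

because $Kr\le p/20$. This proves (11).

By the choice of $\theta$, (11) gives $U\delta_r\le4U^{-2r-3}$. So all of level $r$ can be made null at negligible cost. After that, $v_{r+1}$ is independent of the output, and $\mathbb E(u_{r+1}\cdot x_{r+1})^2\le4(r+1)/p$. By Chebyshev's inequality, on the original instance we have

$$u_{r+1}\cdot x_{r+1}<2^{-r-1}\tag{13}$$

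with probability at least $0.9$.

### 3) The last key is needed

Let $\bar H$ be $H$ with averages replaced by expectations, and with $v_j/\sqrt p$ replaced by $u_j$ in (10). Since $a$ and $z$ are centered,

$$\bar H(x)=2A(1-u_1\cdot x_1)_++\sum_{j=1}^r\omega^{j-1}\mathbb E_j|a\cdot x_j+\lambda z\cdot x_{j+1}|+A\omega^r\|x_{r+1}\|.$$

Put $t_j=u_j\cdot x_j$. By Jensen's inequality, the $j$-th expectation is at least $\Gamma(t_j,\lambda t_{j+1})$, with equality at $x^*$.

The tangent plane of $\Gamma$ at $(1,\lambda)$ passes through the origin. Convexity of $\Gamma-\frac{c_0}2\|\cdot\|$ therefore gives

$$\Gamma(t_j,\lambda t_{j+1})\ge At_j-A\omega t_{j+1}+\Delta_j,\qquad\Delta_j=\frac{c_0}2\|(t_j,\lambda t_{j+1})\|\,(1-\cos\varphi_j),$$

where $\varphi_j$ is the angle between $(t_j,\lambda t_{j+1})$ and $(1,\lambda)$. The linear parts telescope, and $\bar H(x^*)=A$. Hence

$$\bar H(x)-\bar H(x^*)\ge A|1-t_1|+\sum_{j=1}^r\omega^{j-1}\Delta_j.$$

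Suppose (13) holds. Then either $t_1<\frac12$, or some $j\le r$ has $t_j\ge2^{-j}$ and $t_{j+1}<t_j/2$. In the second case $\varphi_j\ge\arctan\lambda-\arctan(\lambda/2)\ge\lambda/4$, so $\Delta_j\gtrsim2^{-j}\lambda^2$. In both cases,

$$\bar H(x)-\bar H(x^*)\ge c\,2^{-r}\omega^{r-1}\lambda^2\ge\eta:=\ell^{-C_1r},\tag{14}$$

where the absolute constant $C_1$ does not depend on $C$.

It remains to compare $H$ with $\bar H$ on $\|x\|\le2\sqrt{r+1}$. Symmetrization and contraction [25] bound the expected uniform deviation of an average of $k$ independent copies of $(\zeta\cdot x)_+$, over $\|x\|\le D$, by $4D\sqrt{\mathbb E\|\zeta\|^2/k}$.

Replacing $v_j/\sqrt p$ by $u_j$ changes (10) by at most $\theta|a\cdot u_j|\,\big|\|v_j\|/\sqrt p-1\big|$. The last factor has expectation $O(p^{-1/2})$. Together these bounds give

$$\mathbb E\sup_x|H(x)-\bar H(x)|\lesssim r^{3/2}\Big(\sqrt{\frac p{N'K}}+\frac\theta{\sqrt p}\Big)\lesssim\frac{r^2}{\sqrt N}+\frac{r^{3/2}\theta}{\sqrt p}.$$

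For $C$ large compared with $C_1$, the left side is at most $\eta/40$. So the supremum is at most $\eta/4$ with probability at least $0.9$.

With probability at least $0.7$, this bound and (13) both hold and no cluster is truncated. Then (14) gives $H(x)-H(x^*)\ge\eta/2$. By (7),

$$\mathcal E_r\gtrsim\frac{M\eta}B\gtrsim\frac{p^{3/2}\eta}{r^{3/2}n}\gtrsim\frac\eta{r^3}\min\{d^{3/2}/n,\ n^{-1/4}\}.$$

Since $r\le\ell$, the theorem follows for $C$ large enough. ∎
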